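\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\spn}{span}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newdefinition{definition}{Definition}
\newdefinition{remark}{Remark}
\newdefinition{example}{Example}
\newproof{proof}{Proof}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ddt}{\tfrac{\mathrm{d}}{\mathrm{d}t}}

\begin{document}
\begin{frontmatter}
\title{Partial impulse observability of nonlinear descriptor systems under constant rank and smoothness assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jaiswal, Berger, and Tomar characterized partial impulse observability of linear descriptor systems by a rank test. We prove that the same test, applied to the Jacobians of the derivative array, decides whether a functional of a smooth nonlinear descriptor system can be estimated with an error proportional to the measurement noise. This holds on a finite interval near any trajectory satisfying one constant rank condition, for known initial data and sufficiently many bounded derivatives. No integrability condition is needed. The rate is attained by a finite-dimensional discontinuous observer that is exact without noise, even where no $C^2$ observer is exact. Shifted versions of the test give sharp fractional noise exponents. For unknown initial data and an infinite horizon, again with bounded derivatives, we characterize the existence of observers with linear noise gain in two settings: semiglobal convergence in prescribed time under an embedding hypothesis, and exponential convergence near an equilibrium under a constant rank hypothesis.
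\end{abstract}

\begin{keyword}
Nonlinear descriptor systems \sep Partial impulse observability \sep Functional observers \sep Derivative arrays \sep Measurement noise
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{intro}

This paper concerns nonlinear descriptor systems written as
\begin{equation}\label{sys}
\dot x=f(x,w),\qquad y=h(x,w),\qquad z=\ell(x,w),
\end{equation}
where $f,h,\ell$ are $C^\infty$ maps on an open subset of $\R^n\times\R^m$ and $n\ge1$. The semistate $(x,w)$ is unknown. The functional $z$ is to be estimated from a measurable signal $\bar y$ with $|\bar y-y|\le\eps$. A fully implicit, possibly rectangular system
\begin{equation}\label{implicit}
F(x,\dot x)=u,\qquad y'=h_0(x),\qquad z=\ell(x)
\end{equation}
is the special case $f(x,w)=w$, $y=(u,y')$. Here $u$ is treated as measured, so errors in the model equations count as noise. No solvability assumption is imposed on $F$.

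Darouach \cite{dar12} calls a linear system $E\dot x=Ax$, $y=Cx$, $z=Lx$ \emph{partially impulse observable} if $z$ is impulse free in every distributional solution in which $y$ is impulse free. To state the algebraic criterion, put $\bar E=\left[\begin{smallmatrix}E\\0\end{smallmatrix}\right]$ and $\bar A=\left[\begin{smallmatrix}A\\C\end{smallmatrix}\right]$. Let $\mathcal T_k$ be the $k\times k$ block matrix with $\bar E$ on the diagonal and $\bar A$ on the superdiagonal, and let $\mathcal T_{k,L}$ be the same matrix with $L$ appended to $C$. Let $\mathcal W^*$ be the limit of the Wong sequence $\mathcal W^0=\{0\}$, $\mathcal W^{i+1}=\bar E^{-1}(\bar A\mathcal W^i)$.

\begin{theorem}[Jaiswal, Berger, and Tomar \cite{jbt}]\label{thm:jbt}
For a linear descriptor system with $n$ semistate variables, the following are equivalent:
(a) partial impulse observability;
(b) $\rank\mathcal T_{n+1}=\rank\mathcal T_{n+1,L}$;
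(c) $\mathcal W^*\cap\bar A^{-1}(\im\bar E)\subseteq\ker L$.
\end{theorem}

This property matters because it allows $z$ to be recovered without differentiating $y$, and hence with an error of order $\eps$. Conditions of this kind underlie the linear theory of functional and unknown input observers \cite{hautus,dar12,jbt24,dar26}. Dirac impulses cannot be substituted into a nonlinear equation, so we take the error bound itself as the definition.

A \emph{trajectory} is a smooth solution of \eqref{sys}, and its $k$-jet is $\pi_k(t)=(x,w,\dot w,\dots,w^{(k)})(t)$. Fix a reference trajectory on $[0,T]$, marked by a star. Fix also integers $N\ge n$ and $K\ge2N+2$, and a number $M>\max_{j\le K}\sup|y^{*(j)}|$. A trajectory on $[0,t_1]\subseteq[0,T]$ is \emph{$\varrho$-admissible} if
\[
|\pi_N-\pi_N^*|\le\varrho\quad\text{and}\quad |y^{(j)}|\le M\quad(0\le j\le K)\qquad\text{on }[0,t_1].
\]
Let $\Omega_\varrho(\eps)$ be the supremum of $|z(t_1)-\tilde z(t_1)|$ over all $t_1\le T$ and all pairs of $\varrho$-admissible trajectories that have the same jets of every order at $t=0$ and satisfy $|y-\tilde y|\le\eps$ on $[0,t_1]$. Every causal estimator has worst-case error at least $\Omega_\varrho(\eps)/2$, even if it knows the initial jets.

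\begin{definition}\label{def}
System \eqref{sys} is \emph{partially impulse observable along the reference trajectory} if, for some $\varrho>0$, we have $\Omega_\varrho(\eps)=O(\eps)$ as $\eps\to0$.
\end{definition}

Three lines of earlier work bear on this property. Functional filters for nonlinear descriptor systems have been designed for special classes of nonlinearities; see \cite{sharma} and its references. Geometric methods remove unknown inputs or signal derivatives by a change of coordinates, which requires involutivity or commutation conditions \cite{fw,dr,dpi}. Sliding mode observers instead differentiate the measurement \cite{lev03,fridman}, and the accuracy of a differentiator is a fractional power of $\eps$. To our knowledge, no necessary and sufficient condition for an error of order $\eps$ has been available for \eqref{sys}.

We show that, under one constant rank assumption, the condition is the test of Theorem~\ref{thm:jbt} for the Jacobians of the derivative array. The number of blocks is still $n+1$, and integrability plays no role. There is also a gap: if the test fails, every causal estimator has worst-case error at least of order $\eps^{1-1/K}$ (Theorem~\ref{thm:main}). We then treat unknown initial data on an infinite horizon. Theorem~\ref{thm:global} is semiglobal and assumes that the output jets form an embedded manifold with connected fibres. Theorem~\ref{thm:local} is local and assumes constant rank at an equilibrium. All three results use a priori bounds on derivatives.

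Several ingredients are known. Derivative arrays, their ranks, and the elimination of the state are classical \cite{cg,dgm,vds}, and Lemma~\ref{lem:elim} is a variant of these techniques. Our observers use Levant's tracking controller \cite{lev03,lev05} as a smoother. The cancellation in Lemma~\ref{lem:parts} is the one that, in statistics, lets integrals of squared derivatives be estimated faster than the derivatives themselves \cite{br,gm}.

Section~\ref{prelim} introduces the rank test and three auxiliary results. Section~\ref{count} shows that smooth observers do not suffice. The characterizations are proved in Section~\ref{main} and illustrated in Section~\ref{examples}, and Section~\ref{conc} closes the paper.

Throughout, $c$ denotes a positive constant whose value may change from line to line. An \emph{observer} is a finite-dimensional, possibly time-varying differential equation driven by $\bar y$, with output $\hat z$. Discontinuous equations are understood in the sense of Filippov, and all bounds hold for every solution.

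\section{Preliminaries}\label{prelim}

Let $J^k$ be the space of jets $(x,w_0,\dots,w_k)$. With the total derivative
\[
D=f(x,w_0)\cdot\frac{\partial}{\partial x}+\sum_{i\ge0}w_{i+1}\cdot\frac{\partial}{\partial w_i},
\]
the functions $y_j=D^jh$ and $z_j=D^j\ell$ on $J^j$ give $y^{(j)}$ and $z^{(j)}$ along trajectories. We write $y_{\le j}=(y_0,\dots,y_j)$, and similarly $y_{<j}$, $z_{\le j}$, $z_{<j}$. For a function of time, these symbols denote the corresponding lists of derivatives. For $k\ge1$ and $\nu\ge0$, define
\[
\F_k=\frac{\partial y_{<k}}{\partial(w_0,\dots,w_{k-1})},\qquad
\F^\nu_{k,\ell}=\frac{\partial(y_{<k+\nu},\,z_{<k})}{\partial(w_0,\dots,w_{k+\nu-1})}.
\]
The \emph{rank test with shift $\nu$} is
\begin{equation}\label{test}
\rank\F_{n+1+\nu}=\rank\F^\nu_{n+1,\ell}.
\end{equation}
At a given jet, it says that the rows of $\dd z_{\le n}$ lie in $\spn\{\dd x,\dd y_{\le n+\nu}\}$.

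\begin{remark}\label{rem:linear}
For \eqref{implicit} with $F=E\dot x-Ax$, $h_0=Cx$, and $\ell=Lx$, the matrices $\F_{n+1}$ and $\F^0_{n+1,\ell}$ equal $\mathcal T_{n+1}$ and $\mathcal T_{n+1,L}$, up to the order and signs of rows and columns.
\end{remark}

A \emph{variation} along a trajectory is a smooth solution $(\delta x,\delta w,\delta y,\delta z)$ of the linearized equations. The derivatives $\delta y^{(j)}$ and $\delta z^{(j)}$ are obtained by applying $\dd y_j$ and $\dd z_j$ to its jet.

We use two standard facts about ranks. First, the rank of a smooth matrix function is lower semicontinuous, and it is locally constant on an open dense set. Second, if $\Psi$ has constant rank near a point and $\dd\varphi\in\spn\dd\Psi$ there, then locally $\varphi=\Phi\circ\Psi$ with $\Phi$ smooth. Here $\Phi$ may be chosen to depend only on a maximal set of components of $\Psi$ with independent differentials. We call this the rank theorem.

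\begin{lemma}\label{lem:parts}
Let $q$ be a monic polynomial of degree $k\ge1$ whose roots have real part less than $\omega$. Suppose that $e\in W^{k,\infty}$ and $d\in W^{k+\nu,\infty}$ satisfy
\begin{equation}\label{lin}
q(\ddt)e=\sum_{j<k}a_j(t)e^{(j)}+\sum_{j\le k+\nu}b_j(t)d^{(j)}\qquad\text{on }[0,t_1],
\end{equation}
where $\|a_j\|_{W^{k,\infty}}\le\alpha$ and $\|b_j\|_{W^{k,\infty}}\le\beta$. Put $d_\nu=\sum_{j\le\nu}|d^{(j)}|$ and $\iota=|e_{<k}(0)|+|d_{<k+\nu}(0)|$. Then
\[
|e(t)|\le c(1+\alpha+\beta)\,\mathrm e^{\omega t}\iota+c\beta d_\nu(t)+c\int_0^t\mathrm e^{\omega(t-\tau)}\big(\alpha|e(\tau)|+\beta d_\nu(\tau)\big)\dd\tau,
\]
where $c$ depends only on $q$, $\omega$, $\nu$, and the dimensions.
\end{lemma}

\begin{proof}
Let $g$ be the impulse response of $1/q$. Then $|g^{(i)}(t)|\le c\,\mathrm e^{\omega t}$ for $i\le k$, and $g^{(i)}(0)=0$ for $i\le k-2$. Write $e$ as a free response plus the convolution of $g$ with the right-hand side of \eqref{lin}. Integrate the term containing $e^{(j)}$ by parts $j$ times, and the term containing $d^{(j)}$ by parts $\min\{j,k\}$ times.

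The free response and the boundary terms at $\tau=0$ are bounded by the first summand of the claim. The only nonzero boundary terms at $\tau=t$ are $b_j(t)d^{(j-k)}(t)$ with $j\ge k$, which give the second summand. The remaining integrals give the third. \hfill$\Box$
\end{proof}

\begin{remark}\label{rem:mean}
Let $z$ and $\hat z$ solve one equation $q(\ddt)z=\Phi(t,z_{<k},y_{\le k+\nu})$, with inputs $y$ and $\hat y$ respectively. Then $e=\hat z-z$ and $d=\hat y-y$ satisfy \eqref{lin}. The coefficients are the partial derivatives of $\Phi$, averaged over the segment between the two arguments. Their first $k$ time derivatives involve $z,\hat z$ up to order $2k-1$ and $y,\hat y$ up to order $2k+\nu$.
\end{remark}

To use Lemma~\ref{lem:parts}, we need estimates of $\dot y,\ddot y,\dots$ that are exact derivatives of a single signal $\hat y$. The next lemma supplies them. It is a consequence of Levant's results and will be applied to each component of $y$.

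\begin{lemma}\label{lem:levant}
For each $K\ge1$ there are $c_*,b_*>0$ with the following property. For every $M>0$ there is a Filippov system with scalar input $\bar y$, whose state consists of $\hat y,\dot{\hat y},\dots,\hat y^{(K-1)}$ and $K$ auxiliary variables starting at zero, such that $|y^{(K)}|\le M$ and $|\bar y-y|\le\eps$ imply $|\hat y^{(K)}|\le c_*M$ and
\begin{equation}\label{levant}
|\hat y^{(j)}(t)-y^{(j)}(t)|\le c_*M\max\big\{(\eps/M)^{1/K},\ c_*\iota_*-b_*t\big\}^{K-j},\qquad j<K.
\end{equation}
Here $\iota_*=\max_{j<K}\big(|\hat y^{(j)}(0)-y^{(j)}(0)|/M\big)^{1/(K-j)}$.
\end{lemma}

\begin{proof}
We use two published results. Levant \cite{lev03,lev05} constructs a bounded feedback $U(v)$ and a differentiator with state $v=(v_0,\dots,v_{K-1})$ and input $\sigma$. Together with $\sigma^{(K)}\in[-1,1]+U(v)$, they form a globally finite-time stable Filippov inclusion. It is homogeneous of degree $-1$ when $\sigma^{(j)}$ and $v_j$ have weight $K-j$. Such an inclusion has a positive definite homogeneous strict Lyapunov function $V$ that is smooth away from the origin \cite{bernuau}. After taking a root, $V$ has degree one and $\dot V\le-2b_*$ for some $b_*>0$.

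Set $\hat y^{(K)}=MU(v)$ and drive the differentiator by $(\hat y-\bar y)/M$. Then $\sigma=(\hat y-y)/M$ obeys this inclusion, with an input error of size at most $\eps/M$ and of weight $K$. By upper semicontinuity, there is $c_1>0$ such that $\dot V\le-b_*$ on the compact set $\{V=1\}$ for input errors up to $c_1$. By homogeneity, $\dot V\le-b_*$ whenever $V>0$ and $\eps/M\le c_1V^K$. Hence
\[
V(t)\le\max\big\{V(0)-b_*t,\ (\eps/(c_1M))^{1/K}\big\}.
\]
Since $V(0)\le c\iota_*$ and $|\sigma^{(j)}|\le cV^{K-j}$, this proves \eqref{levant}. \hfill$\Box$
\end{proof}

The last auxiliary result is linear. We call a linear descriptor system \emph{partially detectable} if $z(t)\to0$ along every smooth solution with $y\equiv0$.

\begin{lemma}\label{lem:kcf}
Let $E\dot\xi=A\xi$, $y=C\xi$, $z=L\xi$ be partially impulse observable and partially detectable, with $\rank E=n$. Then there are a monic Hurwitz polynomial $q$ of degree $n$ and a polynomial matrix $r$ of degree at most $n$ such that $q(\ddt)z=r(\ddt)y$ for all smooth solutions.
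\end{lemma}

\begin{proof}
Write the system as $\bar E\dot\xi=\bar A\xi-\left[\begin{smallmatrix}0\\y\end{smallmatrix}\right]$ and bring $\lambda\bar E-\bar A$ to real Kronecker form. This gives an underdetermined part, an ODE part, a nilpotent part $J\dot\xi_\sigma=\xi_\sigma+G_\sigma y$, and an overdetermined part. Each is forced by a constant matrix times $y$. The space $\mathcal W^*$ consists of the underdetermined and nilpotent variables \cite{bt}.

By Theorem~\ref{thm:jbt}(c), $L$ vanishes on the underdetermined part, and $L_\sigma J=0$. Thus $L_\sigma\xi_\sigma=-L_\sigma G_\sigma y$. By partial detectability, $L$ vanishes on the modes of the ODE part with nonnegative real part. The overdetermined part is an observable ODE whose output is a linear function of $y$, so output injection makes its matrix Hurwitz.

Altogether, $z=H\chi+G_0y$ and $\dot\chi=A_0\chi+G_1y$, with $A_0$ Hurwitz of size $n_0\le\rank\bar E=n$. Take $q(\lambda)=(\lambda+1)^{n-n_0}\det(\lambda I-A_0)$ and $r(\lambda)=q(\lambda)\big(H(\lambda I-A_0)^{-1}G_1+G_0\big)$. \hfill$\Box$
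\end{proof}

\section{Counterexample}\label{count}

The linear theory suggests that \eqref{test} with $\nu=0$ should yield a smooth observer that is exact without noise. This is false. Consider
\begin{equation}\label{damper}
\dot x_1=x_2,\quad \dot x_2=-x_1-x_2+w,\quad \dot x_3=-x_3+x_2^2,\quad \dot x_4=x_3-x_4,\qquad y=(x_1,x_4),\quad z=x_3.
\end{equation}
It describes a damped oscillator under an unknown force. The damper has temperature $x_3$, and $x_4$ is the reading of a lagging thermometer. Since $\dot z=-z+\dot x_1^2$, each $z_j$ is a function of $x$ and $y_{\le j}$. So \eqref{test} holds everywhere with $\nu=0$.

Suppose that an observer $\dot\chi=G(t,\chi,y)$, $\hat z=H(t,\chi,y)$, $\chi(0)=\chi_0$, of any dimension and with $G,H\in C^2$, gives $\hat z(t)=z(t)$ for $t\ge t_0$. We require this only for trajectories that start at rest and are small in some $C^k$ norm. Take $0<s\le1$ and a smooth $\varphi\not\equiv0$ supported in $(t_0,t_0+s)$, with $|\varphi|\le1$. Choose $w$ so that $x_1=a\varphi(t)\sin\lambda t$. For fixed $\lambda$, this trajectory is as small as required when $a$ is small.

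We have $x_3=a^2\zeta$ and $x_4=a^2\zeta_1$, with $\zeta,\zeta_1$ independent of $a$. Put $Z=\zeta(t_0+s)$. Then $Z\to\infty$ as $\lambda\to\infty$. Since $\mathrm e^t\zeta(t)$ is nondecreasing, $0\le\zeta_1\le3sZ$ on $[0,t_0+s]$. The first and second variational equations of the observer give
\[
2Z=\partial_a^2\hat z(t_0+s)\big|_{a=0}\le c\,(1+\sup\zeta_1)\le c\,(1+3sZ),
\]
with $c$ independent of $\lambda$, $\varphi$, and $s$. This is impossible if $3cs\le1$ and $\lambda$ is large.

Thus no $C^2$ observer is exact for \eqref{damper}. Example~\ref{ex:damper} will show that an exact observer with error $O(\eps)$ exists nevertheless.

\section{Main result}\label{main}

We first determine what follows when the rank test holds, and what follows when it fails.

\begin{lemma}\label{lem:elim}
Let $N\ge n+\nu$, and let \eqref{test} hold on a dense subset of an open set $O\subseteq J^N$. Then, on an open dense subset of $O$, $z_n$ is locally a smooth function of $(z_{<n},y_{\le n+\nu})$.
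\end{lemma}

\begin{proof}
Let $O'$ be the open dense subset on which every subfamily of the rows of $\dd x$, $\dd y_{\le n+\nu}$, $\dd z_{\le n}$ has locally constant rank. Denote by $(P_k)$ the statement that the rows of $\dd z_{\le k}$ lie in $\spn\{\dd x,\dd y_{\le k+\nu}\}$ throughout $O'$. By density and local constancy of the ranks, $(P_n)$ holds.

We show that $(P_{k+1})$ implies $(P_k)$. Locally on $O'$, the kernel of $(\dd x,\dd y_{\le k+\nu})$ is spanned by smooth vector fields. Let $X$ be one of them, and define a derivation $X'$ on functions of jets of any order by
\[
X'x=0,\qquad X'w_0=0,\qquad X'w_{i+1}=Xw_i+D(X'w_i).
\]
The identity $X'D\varphi=DX'\varphi+X\varphi$ holds for $\varphi=x$ and $\varphi=w_i$, and hence for all $\varphi$. Since $X'y_0=0$, induction gives $X'y_j=0$ for $j\le k+1+\nu$. By $(P_{k+1})$, $X'z_j$ vanishes identically for $j\le k+1$. Therefore $Xz_j=X'z_{j+1}-DX'z_j=0$ for $j\le k$, which is $(P_k)$.

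Now fix a point of $O'$ and a scalar component $\zeta$ of $z$. By $(P_j)$ there are row vectors $a_0,\dots,a_n\in\R^n$ with $\dd\zeta_j-a_j\dd x\in\spn\dd y_{\le j+\nu}$ at that point. For some $k\le n$, the vector $a_k$ lies in the span of its predecessors. Hence $\dd\zeta_k\in\spn\{\dd\zeta_{<k},\dd y_{\le k+\nu}\}$ at the point, and also nearby because the ranks are locally constant. The rank theorem expresses $\zeta_k$ as a function of $(\zeta_{<k},y_{\le k+\nu})$. Applying $D^{n-k}$ finishes the proof. \hfill$\Box$
\end{proof}

\begin{lemma}\label{lem:hidden}
Suppose that $\rank\F_{k+\nu}<\rank\F^\nu_{k,\ell}$ on a nonempty open set $O$ of jets. Then there is a nonempty open $O'\subseteq O$ with the following property. If the jet of a trajectory lies in $O'$ at an interior time $\tau$, then for all small $s>0$ there is a variation on $[0,\tau+2s]$ that vanishes on $[0,\tau]$ and satisfies
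\begin{equation}\label{hidden}
\delta w^{(i)}=O(s^{-i}),\qquad \delta y^{(i)}=O(s^{k+\nu-i})\quad(i\ge0),\qquad |\delta z(\tau+2s)|\ge cs^{k-1}.
\end{equation}
\end{lemma}

\begin{proof}
Shrink $O$ so that $\F_{k+\nu}$ has constant rank. Choose a smooth section $(\xi_0,\dots,\xi_{k+\nu-1})$ of its kernel for which the functions $\gamma_j=\sum_i(\partial z_j/\partial w_i)\xi_i$, $j<k$, do not all vanish. Let $j_0$ be the least index with $\gamma_{j_0}\not\equiv0$, and put $O'=\{\gamma_{j_0}\ne0\}$.

For $\tau'$ near $\tau$, evaluate the $\xi_i$ at the jet of the trajectory at time $\tau'$. Consider the variation determined by
\[
\delta w(t;\tau')=\sum_i\xi_i\frac{(t-\tau')^i}{i!},\qquad\delta x(\tau';\tau')=0.
\]
Taylor's formula gives $\delta y(t;\tau')=(t-\tau')^{k+\nu}g(t,\tau')$ and $\delta z(t;\tau')=(t-\tau')^{j_0}g_1(t,\tau')$, with $g,g_1$ smooth and $g_1(\tau,\tau)\neq0$.

Let $\theta\ge0$ be smooth, supported in $(0,1)$, with integral one, and put $\theta_s(\tau')=s^{-1}\theta((\tau'-\tau)/s)$. Integrate the above variations against $\theta_s(\tau')$ over $\tau'\le t$. The result is again a variation, since $\delta x(t;t)=0$. Its output is
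\[
\delta y(t)=\int_0^\infty\theta_s(t-u)\,u^{k+\nu}g(t,t-u)\,\dd u,
\]
and $\delta w$ has the same form without the factor $u^{k+\nu}$. Differentiation under the integral proves smoothness and the first two bounds in \eqref{hidden}. For $t=\tau+2s$ we have $t-\tau'\in[s,2s]$ on the support of $\theta_s$. Hence $|\delta z(t)|\ge cs^{j_0}\ge cs^{k-1}$. \hfill$\Box$
\end{proof}

We can now prove the central theorem. For $\nu=0$ it characterizes partial impulse observability.

\begin{theorem}\label{thm:main}
Let $\nu\ge0$, $N\ge n+\nu$, and $K\ge2N+2$, and fix a reference trajectory and $M$ as in Section~\ref{intro}. Assume that the map $\Psi=(z_{<n},y_{\le n+\nu})$ has locally constant rank at every point of the curve $\pi_N^*([0,T])$. Then the following are equivalent:
\begin{enumerate}[(a)]
\item The test \eqref{test} holds on a dense subset of a neighborhood of this curve.
\item There are $\varrho>0$ and a smooth compactly supported $\Phi$ such that all $\varrho$-admissible trajectories satisfy
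\begin{equation}\label{io}
z^{(n)}=\Phi\big(t,z,\dots,z^{(n-1)},y,\dots,y^{(n+\nu)}\big).
\end{equation}
\item There are $\varrho,c>0$ and an observer, independent of $\eps$ and initialized from $y_{<K}(0)$ and $z_{<n}(0)$, such that $|\hat z-z|\le c\,\eps^{1-\nu/K}$ for all $\varrho$-admissible trajectories and all $\eps\in[0,1]$.
\item $\Omega_\varrho(\eps)=O(\eps^{1-\nu/K})$ for some $\varrho>0$.
\item $\liminf_{\eps\to0}\Omega_\varrho(\eps)/\eps^{1-(\nu+1)/K}=0$ for some $\varrho>0$.
\end{enumerate}
The rank assumption on $\Psi$ is needed only for (a) $\Rightarrow$ (b).
\end{theorem}

\begin{proof}
(a) $\Rightarrow$ (b): By Lemma~\ref{lem:elim}, $\rank\dd(\Psi,z_n)=\rank\dd\Psi$ on a dense subset of a neighborhood of the curve. The right-hand side is locally constant near the curve, and the left-hand side is lower semicontinuous. So equality holds at all points near the curve. By the rank theorem, $z_n=\Phi_\tau\circ\Psi$ near each $\pi_N^*(\tau)$, and we may take $\Phi_\tau$ compactly supported.

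By compactness, there are $\varrho>0$ and a finite open cover of $[0,T]$ such that, on each member of the cover, one of these identities holds at all jets within distance $\varrho$ of $\pi_N^*(t)$. A partition of unity in $t$ combines them into \eqref{io}.

(b) $\Rightarrow$ (c): Generate $\hat y$ by Lemma~\ref{lem:levant} with $\hat y_{<K}(0)=y_{<K}(0)$, and set
\begin{equation}\label{obs}
\hat z^{(n)}=\Phi(t,\hat z_{<n},\hat y_{\le n+\nu}),\qquad\hat z_{<n}(0)=z_{<n}(0).
\end{equation}
The derivatives of $\hat y$ in \eqref{obs} are states of the smoother, so this is an observer. Since $\iota_*=0$, we have $|\hat y^{(j)}-y^{(j)}|\le c\,\eps^{1-j/K}$ for $j<K$. Moreover, $y$ and $\hat y$ have uniformly bounded derivatives up to order $K\ge2n+\nu$.

Differentiating \eqref{io} and \eqref{obs} shows that $z$ and $\hat z$ have uniformly bounded derivatives up to order $2n-1$. By Remark~\ref{rem:mean}, Lemma~\ref{lem:parts} applies with $q(\lambda)=\lambda^n$, $\omega=1$, $\iota=0$, and uniform $\alpha,\beta$. Gronwall's inequality now gives $|\hat z-z|\le c\sup d_\nu\le c\,\eps^{1-\nu/K}$.

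(c) $\Rightarrow$ (d): For a pair as in the definition of $\Omega_\varrho(\eps)$, the signal $\bar y=y$ is a valid measurement of both trajectories, and their initial data agree. The resulting $\hat z$ is within $c\,\eps^{1-\nu/K}$ of both $z$ and $\tilde z$.

(d) $\Rightarrow$ (e) is immediate.

(e) $\Rightarrow$ (a): Suppose that (a) fails, and fix any $\varrho>0$. Every neighborhood of the curve then contains a nonempty open set on which \eqref{test} fails. It therefore contains a set $O'$ as in Lemma~\ref{lem:hidden} with $k=n+1$. Choose a point of $O'$ close to $\pi_N^*(\tau)$ for some $\tau\in(0,T)$. Adding a small polynomial to $w^*$ and changing $x^*(\tau)$ slightly gives a trajectory through this jet at time $\tau$. If the neighborhood is small enough, this trajectory $(x,w,y,z)$ satisfies all admissibility inequalities strictly.

Put $k_0=n+\nu+1$. Take the variation from Lemma~\ref{lem:hidden} and set
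\[
\tilde w=w+a\,\delta w,\qquad\tilde x(0)=x(0),\qquad a=c_1s^{K-k_0},
\]
where $c_1\in(0,1]$ is chosen below. The two trajectories coincide on $[0,\tau]$. In the time variable $u=(t-\tau)/s\in[0,2]$, the system reads $\dd x/\dd u=sf(x,w)$, and $w$ and $\delta w$ are bounded in $C^K[0,2]$ uniformly in $s$. Taylor expansion in $a$ thus has a remainder $O(a^2)$ in $C^K[0,2]$. In the original time this means
\[
(\tilde y-y)^{(i)}=a\,\delta y^{(i)}+O(a^2s^{-i})\quad(i\le K),\qquad\tilde z-z=a\,\delta z+O(a^2).
\]
Since $K\ge2k_0$, we have $a^2\le c_1s^K$. By \eqref{hidden}, $|(\tilde y-y)^{(i)}|\le cc_1s^{K-i}$ for $i\le K$. Also $|\tilde\pi_N-\pi_N|=O(as^{-N})\to0$, because $K-k_0-N\ge1$. So for a small fixed $c_1$ and all small $s$, the new trajectory is admissible on $[0,\tau+2s]$ and $|\tilde y-y|\le\eps:=s^K$.

Finally, $a=o(s^n)$, and hence
\[
\Omega_\varrho(\eps)\ge|\tilde z-z|(\tau+2s)\ge c\,as^n=c\,c_1\eps^{1-(\nu+1)/K}
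\]
for all small $\eps$. As $\varrho$ was arbitrary, (e) fails. \hfill$\Box$
\end{proof}

\begin{remark}\label{rem:sharp}
Suppose that the hypotheses of Theorem~\ref{thm:main} hold and that $\nu\ge1$ is the least shift satisfying (a). The last part of the proof applies to $\nu-1$. So, for small $\varrho$, the best worst-case error among all causal estimators has exact order $\eps^{1-\nu/K}$, and \eqref{obs} attains it.
\end{remark}

\begin{remark}
For linear systems all ranks are constant. By Remark~\ref{rem:linear} and Theorems~\ref{thm:jbt} and~\ref{thm:main}, Definition~\ref{def} for \eqref{implicit} then agrees with Darouach's definition. In general, $\Psi$ has locally constant rank on an open dense set of jets. For analytic data on a connected domain, (a) compares two generic ranks and does not depend on the reference trajectory.
\end{remark}

The next theorem needs neither a reference trajectory nor initial data. For a compact set $\mathcal K\subset J^{2n}$, call a trajectory \emph{$(\mathcal K,M)$-admissible} if $\pi_{2n}\in\mathcal K$ and $|y^{(j)}|\le M$ for $j\le K$ on its interval of definition. This interval starts at $0$ and may be unbounded.

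\begin{theorem}\label{thm:global}
Let $K\ge4n$, let $O\subseteq J^{2n}$ be open, and put $Y=y_{\le2n}$ and $Z=z_{\le2n}$. Assume that $Y(O)$ is an embedded submanifold and that $Y:O\to Y(O)$ is a submersion with connected fibres. Then the following are equivalent:
\begin{enumerate}[(a)]
\item $\rank\dd(Y,Z)=\rank\dd Y$ on $O$.
\item For every compact $\mathcal K\subset O$ and all $M,t_0>0$, there are $c>0$ and an observer with zero initial state such that $|\hat z(t)-z(t)|\le c\,\eps$ for all $t\ge t_0$, all $(\mathcal K,M)$-admissible trajectories, and all $\eps\in[0,1]$.
\item Statement (b) holds with an arbitrary causal estimator in place of the observer.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) $\Rightarrow$ (b): The map $Z$ is constant on the fibres of $Y$, so $Z=\Phi_0\circ Y$ with $\Phi_0$ smooth on $Y(O)$. As $Y(O)$ is embedded, the restriction of $\Phi_0$ to $Y(\mathcal K)$ has a smooth compactly supported extension to the ambient space.

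We use a modulating function in the sense of \cite{shinbrot}. Let $\mu$ be smooth, with $\mu=0$ for $t\le t_0/2$ and $\mu=1$ for $t\ge t_0$, and let $q(\lambda)=(\lambda+1)^{2n}$. By the product rule, all admissible trajectories satisfy
\[
q(\ddt)(\mu z)=\Phi(t,y_{\le2n}),
\]
where $\Phi$ has bounded derivatives and vanishes for $t\le t_0/2$. Define the observer by $q(\ddt)\hat z=\Phi(t,\hat y_{\le2n})$, with all states starting at zero. Here $\hat y$ comes from Lemma~\ref{lem:levant} with a bound $M'\ge M$ in place of $M$. Then $\iota_*\le(M/M')^{1/K}$, and we choose $M'$ so that $c_*\iota_*\le b_*t_0/4$. The derivatives of $\hat y$ up to order $K$ are uniformly bounded, and $|\hat y-y|\le c\,\eps$ for $t\ge t_0/4$.

The error $e=\hat z-\mu z$ satisfies \eqref{lin} with $k=2n$, $\nu=0$, $a_j=0$, and $b_j=0$ for $t\le t_0/2$. We may therefore multiply $d=\hat y-y$ by a smooth cutoff that equals $0$ for $t\le t_0/4$ and $1$ for $t\ge t_0/2$. Lemma~\ref{lem:parts} with $\omega=-1/2$ and $\iota=0$ gives $|e|\le c\,\eps$.

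(b) $\Rightarrow$ (c) is immediate.

(c) $\Rightarrow$ (a): Take a trajectory on a compact interval whose jets lie in $O$, and an interior time $\tau$. Choose $t_0=\tau$, a compact neighborhood $\mathcal K$ of its jets, and a large $M$. Its output is a valid measurement of all nearby trajectories. Comparing the estimates and linearizing gives
\begin{equation}\label{varest}
|\delta z(t)|\le c\sup_{[0,t]}|\delta y|\qquad(t\ge\tau)
\end{equation}
for every variation, with no restriction on $\delta x(0)$. This excludes \eqref{hidden} with $\nu=0$. So \eqref{test} holds with $\nu=0$ on a dense subset of $O$. By Lemma~\ref{lem:elim}, $z_n$ is locally a function of $(z_{<n},y_{\le n})$ on an open dense subset.

Next we show that the rows of $\dd z_0$ lie in $\spn\dd y_{\le n}$ on an open dense subset. We work near a point where all ranks below are locally constant, and along trajectories short enough to stay there. The spaces $\mathcal O_k=\spn\dd x\cap\spn\dd y_{<k}$ increase with $k$ and have dimension at most $n$. Thus $\mathcal O_k=\mathcal O_{k+1}$ for some $k\le n$. Let the rows of $R\,\dd x=\sum_{j<k}C_j\dd y_j$ be a smooth basis of $\mathcal O_k$. By this identity and its time derivative, every tangent vector in $\ker\dd y_{\le k}$ satisfies
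\begin{equation}\label{zero}
R\,\delta x=0,\qquad
\begin{bmatrix}h_x\\ \dot R+Rf_x\end{bmatrix}\delta x+\begin{bmatrix}h_w\\ Rf_w\end{bmatrix}\delta w=0.
\end{equation}
Since $\mathcal O_k=\mathcal O_{k+1}$, every $\delta x\in\ker R$ extends to a vector in $\ker\dd y_{\le k}$. So the second equation in \eqref{zero} is solvable for $\delta w$ whenever the first holds.

Where the coefficient of $\delta w$ has constant rank, the solutions are $\delta w=G(t)\delta x+v$, with $G$ smooth and $v$ in the kernel of that coefficient. For any smooth section $v(t)$ of this kernel, the feedback leaves $\ker R(t)$ invariant and gives $\delta y\equiv0$ there. Hence every solution of \eqref{zero} at time $\tau$ is the value of a variation with $\delta y\equiv0$. By \eqref{varest}, this variation has $\delta z(\tau)=0$, which proves the claim.

On an open dense set, $z_0$ is thus locally a function of $y_{\le n}$, and so $z_{<n}$ is locally a function of $Y$. Differentiating the relation for $z_n$ shows that $z_n,\dots,z_{2n}$ are locally functions of $z_{<n}$ and $Y$. This gives the equality in (a) on a dense set. Since $\dd Y$ has constant rank, lower semicontinuity extends it to $O$. \hfill$\Box$
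\end{proof}

Theorem~\ref{thm:global} covers functionals that are determined by the output alone. Our last theorem also allows unobservable modes, and reduces the problem to the linear test at a single point.

\begin{theorem}\label{thm:local}
Let $f$, $h$, and $\ell$ vanish at the origin, and let $K\ge2n$. Assume that $(z_{\le n},y_{\le n})$ has constant rank near $0\in J^n$. Put $E=[\,I_n\ \ 0\,]$, $A=f'(0)$, $C=h'(0)$, and $L=\ell'(0)$. Then the following are equivalent:
\begin{enumerate}[(a)]
\item The linear system $(E,A,C,L)$ is partially impulse observable and partially detectable.
\item There are $\varrho,\gamma,c>0$ and an observer with zero initial state such that, for every $t\ge0$,
\begin{equation}\label{iss}
|\hat z(t)-z(t)|\le c\big(\mathrm e^{-\gamma t}|\pi_K(0)|+\eps\big)
\end{equation}
whenever $|\pi_K|\le\varrho$ and $|\bar y-y|\le\eps\le\varrho$ on $[0,t]$.
\item Statement (b) holds with an arbitrary causal estimator in place of the observer.
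\end{enumerate}
\end{theorem}

\begin{proof}
(a) $\Rightarrow$ (b): Take $q$ and $r$ from Lemma~\ref{lem:kcf}. The function $q(D)\ell-r(D)h$ on $J^n$ vanishes at the origin together with its differential. Since $q$ is monic, $\Psi=(z_{<n},y_{\le n})$ has the same rank at the origin as $(z_{\le n},y_{\le n})$. By lower semicontinuity and the rank assumption, the two ranks are equal and constant nearby. The rank theorem gives
\begin{equation}\label{stable}
q(\ddt)z=r(\ddt)y+\Theta(z_{<n},y_{\le n})
\end{equation}
for all small trajectories. We choose $\Theta$ to depend only on components of $\Psi$ with independent differentials. Then $\Theta(0)=0$ and $\dd\Theta(0)=0$.

In what follows, all constants are independent of the small number $\varrho$. There is $c_0\ge1$ with $|y^{(j)}|,|z^{(j)}|\le c_0|\pi_K|$ for $j\le K$. Generate $\hat y$ by Lemma~\ref{lem:levant} with $M=c_0\varrho$, and let $\hat z$ solve \eqref{stable} with input $\hat y$. All states start at zero. Then $\iota_*\le1$ and $M\iota_*^K\le c_0|\pi_K(0)|$.

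Choose $\gamma>0$ such that the roots of $q$ have real part less than $-2\gamma$, and put $\psi(t)=\mathrm e^{-\gamma t}|\pi_K(0)|+\eps$. The transient in \eqref{levant} ends by time $c_*/b_*$. Hence $|\hat y-y|\le c\psi$, and $\hat y^{(j)}=O(\varrho)$ for $j\le K$. As $q$ is Hurwitz and $\Theta$ vanishes to second order, $\hat z_{<n}$ remains $O(\varrho)$. Differentiating the equation extends this bound to $\hat z_{<2n}$.

By Remark~\ref{rem:mean}, Lemma~\ref{lem:parts} applies to $e=\hat z-z$ with $\omega=-2\gamma$, $\alpha=O(\varrho)$, $\beta=O(1)$, and $\iota\le c|\pi_K(0)|$. Since $\int_0^t\mathrm e^{-2\gamma(t-\tau)}\psi(\tau)\dd\tau\le\psi(t)/\gamma$, it gives
\[
|e(t)|\le c\psi(t)+c\varrho\int_0^t\mathrm e^{-2\gamma(t-\tau)}|e(\tau)|\,\dd\tau .
\]
If $c\varrho\le\gamma/2$, iterating this inequality yields $|e|\le2c\psi$, which is \eqref{iss}.

(b) $\Rightarrow$ (c) is immediate.

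(c) $\Rightarrow$ (a): Applied to the zero trajectory, \eqref{iss} shows that $\bar y=0$ produces $\hat z=0$. This signal is also a measurement of any small trajectory, with $\eps=\sup_{[0,t]}|y|$. Linearizing \eqref{iss} for fixed $t$ gives
\[
|\delta z(t)|\le c\Big(\mathrm e^{-\gamma t}|\delta\pi_K(0)|+\sup_{[0,t]}|\delta y|\Big)
\]
for all smooth solutions of the linear system. Partial detectability follows at once.

Suppose that partial impulse observability fails. By Theorem~\ref{thm:jbt}(b), there is a chain $\xi_0,\dots,\xi_k$ with $\bar E\xi_0=0$, $\bar E\xi_{i+1}=\bar A\xi_i$, and $L\xi_j\ne0$ for some $j<k$. Reading $\xi_i$ as $(\delta x^{(i)},\delta w^{(i)})$ shows that $\rank\F_k<\rank\F^0_{k,\ell}$ for the linear system. Lemma~\ref{lem:hidden} then gives solutions with zero initial jet, $\delta y=O(s^k)$, and $|\delta z(\tau+2s)|\ge cs^{k-1}$. This contradicts the last estimate. \hfill$\Box$
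\end{proof}

\section{Illustrative examples}\label{examples}

\begin{example}\label{ex:damper}
For \eqref{damper} we have $n=4$. The functions $x_1,\dot x_1,\dots,x_1^{(8)},x_4,\dot x_4$, together with $w_7,w_8$, are linear coordinates on $J^8$. All components of $Y$ and $Z$ are polynomials in the first eleven of them. So $Y(J^8)$ is a graph, the fibres of $Y$ are planes, and condition (a) of Theorem~\ref{thm:global} holds on all of $J^8$.

On every admissible class, the temperature can therefore be estimated with error $O(\eps)$ after any prescribed time, without knowledge of the initial state. The velocity $x_2$, which produces the heat, behaves differently. For $\ell=x_2$, the test \eqref{test} fails with $\nu=0$ and holds with $\nu=1$. By Remark~\ref{rem:sharp}, the optimal error for the velocity has order $\eps^{1-1/K}$, even with known initial data.
\end{example}

\begin{example}
Remove the thermometer $x_4$ from \eqref{damper}, so that $y=x_1$. The temperature is no longer determined by the output. However, $(z_{\le3},y_{\le3})$ has constant rank $5$, and the linearization satisfies $\delta\dot z=-\delta z$. So Theorem~\ref{thm:local} provides an exponential observer with linear noise gain.

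This system also shows that some higher smoothness is necessary. Let $\varphi\not\equiv0$ be a bump function supported in $(0,T)$. As $\lambda\to\infty$, the outputs $y=\lambda^{-1}\varphi(t)\sin\lambda t$ tend to zero uniformly with bounded $\dot y$, while $z(T)$ tends to a positive limit. With a bound on $\dot y$ alone, no estimator converges as $\eps\to0$.
\end{example}

\begin{example}
The constant rank assumption in Theorem~\ref{thm:main} cannot be omitted. Consider $\dot x=0$, $y=(w^2,w^5)$, $z=w^3$, with reference $w^*=0$. Every variation satisfies $\delta z=\frac32w\,\delta(w^2)$, so \eqref{test} holds everywhere with $\nu=0$. But the pairs $w=\pm a\varphi(t)$, with $\varphi$ as above, show that $\Omega_\varrho(\eps)\ge c\,\eps^{3/5}$ for small $\eps$.
\end{example}

\section{Conclusion}\label{conc}

Under the stated rank and smoothness assumptions, the rank test for partial impulse observability decides whether a functional of a nonlinear descriptor system can be estimated with linear noise gain. When the test holds, a sliding mode smoother followed by a copy of an input-output equation attains this gain, including cases where no $C^2$ observer is exact. The same construction gives necessary and sufficient conditions for semiglobal prescribed-time observers under an embedding hypothesis, and for local exponential observers at an equilibrium of constant rank. We have not determined the least sufficient value of $K$, and we give no criterion at points where the relevant ranks change.

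\end{document}
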